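\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[utf8]{inputenc}
\newtheorem{Def}{Definition}
\newtheorem{The}[Def]{Theorem}
\newtheorem{Rem}[Def]{Remark}
\newtheorem{Pro}[Def]{Proposition}
\newtheorem{Ex}[Def]{Example}
\newcommand{\st}{\le_{\textup{st}}}
\newcommand{\wj}{\le_{\textup{st:wj}}}
\newcommand{\eqst}{=_{\textup{st}}}

\begin{document}

\title{A short proof of the copula condition for the weak joint stochastic dominance}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Belzunce and Mart\'inez-Riquelme proved that the usual stochastic dominance of $Y$ over $X$ implies that of $Y-X$ over $X-Y$, provided that $(X,Y)$ is absolutely continuous and the partial derivatives of its copula satisfy a certain inequality. We observe that this inequality forces the copula to be symmetric, after which the theorem is a one-line comparison of quantiles. The proof needs no densities and no formula for the distribution of $X-Y$, and it holds for arbitrary marginals. We also show that the condition on the copula cannot be weakened, and we derive the asymptotic bound for the associated test from a single empirical process.
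\end{abstract}

\section{Introduction}

Two random quantities are often ranked by means of their survival functions. We write $X\st Y$, the usual stochastic order, when $P(X>x)\le P(Y>x)$ for all $x\in\mathbb R$ (see Shaked and Shanthikumar, 2007). This comparison ignores the dependence between $X$ and $Y$, which matters for paired observations such as the returns of two assets. Joint stochastic orders, which go back to Shanthikumar and Yao (1991), are designed for that situation.

A particularly simple one was proposed by Montes et al.\ (2020) and, independently, by Belzunce and Mart\'inez-Riquelme (2023). It requires that $X-Y\st Y-X$. A basic question is when this property can be deduced from $X\st Y$. The following example shows that some assumption on the dependence is needed.

\begin{Ex}
Let $X$ be uniform on $(0,1)$ and let $Y=X+1/4 \pmod 1$, a construction taken from De Santis et al.\ (2015). Both variables have the same distribution, so $X\st Y$. However, $P(X-Y>1/2)=1/4$, whereas $P(Y-X>1/2)=0$.
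\end{Ex}

Montes et al.\ (2020) obtained the implication for independent variables, for comonotone variables and for Archimedean copulas with a twice differentiable generator. The main theorem of Belzunce and Mart\'inez-Riquelme (2023, Theorem 2.9; we follow the numbering of the arXiv version) gives it for a general copula, under an inequality between the two partial derivatives. Their proof applies a convolution formula of Navarro and Sarabia (2022) to the copulas of $(X,-Y)$ and $(Y,-X)$, changes variables in both integrals, and compares the integrands.

The aim of this note is to prove that theorem without any of these computations. The key observation, which we have not found in the literature, is that the inequality between the derivatives can hold only for a symmetric copula. The result then follows from a coupling by quantiles.

The coupling is not ours. It is the standard way to compare vectors with a common copula (Scarsini, 1988), and De Santis et al.\ (2015, Proposition 2) use it to bound $P(X\le Y)$. Symmetry is also a familiar assumption for joint orders; see Pellerey and Zalzadeh (2015) and Pellerey and Spizzichino (2016). The closest result is due to L\'opez-D\'iaz et al.\ (2026, Theorem 3.24), who show that for a symmetric copula the bidirectional order implies its joint version. For non-negative variables, and with symmetry taken as a hypothesis, this yields the conclusion we are after. Moreover, in their Proposition 3.5, on independent variables, they apply a coupling to both arguments at once, as we do below. Our proof does not rely on any of these results.

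The note is organized as follows. Section 2 contains the proof of the theorem and shows that its condition is optimal. In Section 3 we shorten the proof of the asymptotic bound on which the test of Belzunce and Mart\'inez-Riquelme (2023) rests. Section 4 gives some final comments.

\section{Weak joint stochastic dominance and symmetric copulas}

First, we recall the criterion and fix the notation.

\begin{Def}
For a random vector $(X,Y)$, we write $X\wj Y$ (weak joint stochastic dominance) when $X-Y\st Y-X$.
\end{Def}

The symbol $\eqst$ denotes equality in distribution. Let $F$ and $G$ be the distribution functions of $X$ and $Y$, and let $F^{-1}(u)=\inf\{x:F(x)\ge u\}$ for $u\in(0,1)$. A copula of $(X,Y)$ is the distribution function $C$ of a pair $(U,V)$ of uniform variables on $(0,1)$ such that $P(X\le x,Y\le y)=C(F(x),G(y))$. Since $F^{-1}(u)\le x$ if and only if $u\le F(x)$, this means that
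\begin{equation}\label{rep}
(X,Y)\eqst \left(F^{-1}(U),G^{-1}(V)\right).
\end{equation}
Uniform marginals make $C$ Lipschitz in each argument. Hence each section of $C$ vanishes at $0$ and is the integral of its derivative, which exists almost everywhere. We denote the partial derivatives by $\partial_1C$ and $\partial_2C$.

Next, we state and prove the theorem. The original statement also assumes that $(X,Y)$ is absolutely continuous, which is not needed here.

\begin{The}\label{main}
Let $(X,Y)$ be a random vector with a copula $C$ such that, whenever $0<v_1\le v_2<1$,
\begin{equation}\label{cond}
\partial_1C(u,v_1)\le \partial_2C(v_2,u)\quad\text{for all (or just almost all) }u\in(0,1).
\end{equation}
If $X\st Y$, then $X\wj Y$.
\end{The}

\begin{proof}
Take $v_1=v_2=v$ in \eqref{cond} and integrate over $u\in(0,w)$. We get $C(w,v)\le C(v,w)$ for all $v,w\in(0,1)$. Interchanging $v$ and $w$ gives equality, so $(U,V)\eqst(V,U)$.

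Now $X\st Y$ gives $F^{-1}\le G^{-1}$, and therefore
\[
F^{-1}(U)-G^{-1}(V)\;\le\; G^{-1}(U)-F^{-1}(V)\;\eqst\; G^{-1}(V)-F^{-1}(U).
\]
By \eqref{rep}, the left-hand side is distributed as $X-Y$ and the right-hand side as $Y-X$.
\end{proof}

This completes the proof of the theorem. Let us see some consequences of the argument.

\begin{Rem}
The second paragraph of the proof uses only that $C$ is symmetric, that is, $C(u,v)=C(v,u)$ for all $u,v$. Thus it covers at once independent and comonotone variables, Gaussian and Student's t copulas, and all Archimedean copulas, with no smoothness assumption on the generator.
\end{Rem}

\begin{Rem}
The difference $x-y$ can be replaced in the proof by any Borel function $k(x,y)$ that is non-decreasing in $x$ and non-increasing in $y$, which gives $k(X,Y)\st k(Y,X)$. If $k(x,y)=g(x,y)-g(y,x)$ is non-decreasing in $x$, then it is non-increasing in $y$, and we get $E[g(X,Y)]\le E[g(Y,X)]$ whenever these expectations are finite. Hence the hypotheses of Theorem \ref{main} also imply the stronger joint stochastic order of Shanthikumar and Yao (1991).
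\end{Rem}

It is natural to ask whether a weaker condition on the copula would be enough. The next result shows that the answer is negative.

\begin{The}\label{char}
For a copula $C$, the following statements are equivalent:
\begin{enumerate}
\item Whenever $0<v_1\le v_2<1$, the inequality in \eqref{cond} holds for almost all $u$.
\item $C$ is symmetric.
\item $X\st Y$ implies $X\wj Y$ for every random vector $(X,Y)$ with copula $C$.
\end{enumerate}
\end{The}

\begin{proof}
The two paragraphs of the previous proof give $1\Rightarrow2$ and $2\Rightarrow3$.

Assume 2 and let $v_1\le v_2$. The function
\[
u\mapsto C(v_2,u)-C(u,v_1)=C(u,v_2)-C(u,v_1)=P(U\le u,\ v_1<V\le v_2)
\]
is non-decreasing. Its derivative is therefore non-negative almost everywhere, which is 1.

Assume 3. Fix $0<a<b<1$, and let $X=\phi(U)$ and $Y=\phi(V)$, where
\[
\phi(u)=u+2I(u>a)+2I(u>b)
\]
and $I$ denotes the indicator of an event. Since $\phi$ is strictly increasing, $(X,Y)$ has copula $C$. Also $X\eqst Y$, so 3 gives $X-Y\st Y-X$. Both differences are bounded and have mean zero. Hence the non-negative, right-continuous function $P(Y-X>t)-P(X-Y>t)$ has integral zero, and so it vanishes identically. Finally, $X-Y>3$ if and only if $U>b$ and $V\le a$, and similarly for $Y-X$. Therefore
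\[
a-C(b,a)=P(X-Y>3)=P(Y-X>3)=a-C(a,b),
\]
which is 2.
\end{proof}

The vector used in the last step is absolutely continuous whenever $C$ is. Thus the condition is also optimal in the setting of the original theorem.

\section{The asymptotic bound for the non parametric test}

We turn now to the main inferential result of Belzunce and Mart\'inez-Riquelme (2023, Proposition 3.14). Its proof takes the limits of two empirical processes, one for $X-Y$ and one for $Y-X$, and then has to combine them and identify the resulting process. As in the classical tests of symmetry (see Butler, 1969), one process is enough. This section is independent of Section 2.

Assume that $D=X-Y$ has a continuous distribution function $H$. Let $D_1,\ldots,D_n$ be the differences in a paired random sample, with empirical distribution function $H_n$. For $t\ge0$, put $l_t(d)=I(d>t)-I(d<-t)$ and
\[
m(t)=E[l_t(D)],\qquad m_n(t)=\frac1n\sum_{i=1}^n l_t(D_i),\qquad h(t)=P(|D|>t).
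\]
Under the null hypothesis $H_0:X\wj Y$ we have $m\le0$, and the test statistic is
\[
S_n=\sqrt n\,\sup_{t\ge0}m_n(t).
\]

We use Donsker's theorem (van der Vaart, 1998, Theorem 19.3). It states that $\alpha_n=\sqrt n(H_n-H)$ converges in distribution to $B\circ H$, in the space of cadlag functions on $[-\infty,+\infty]$ with the supremum norm, where $B$ is a standard Brownian bridge. Define
\[
GP(t)=-B(H(t))-B(H(-t)),\qquad M=\sup_{t\ge0}GP(t).
\]
The process $GP$ is centered, Gaussian and continuous on $[0,+\infty]$, with $GP(+\infty)=0$. The process $x\mapsto B(H(x))$ has the same covariances as $x\mapsto I(D\le x)$. Furthermore, $l_t(D)=1-I(D\le t)-I(D\le -t)$ a.s., and $l_s(d)l_t(d)=I(|d|>s\vee t)$, where $s\vee t=\max\{s,t\}$. Therefore
\begin{equation}\label{cov}
\operatorname{Cov}(GP(s),GP(t))=h(s\vee t)-m(s)m(t),
\end{equation}
so $GP$ is the Gaussian process of the original statement.

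\begin{Pro}\label{test}
Under $H_0$, for every $c\in\mathbb R$,
\[
\limsup_{n\to\infty}P(S_n>c)\le P(M>c).
\]
\end{Pro}

\begin{proof}
Let $T(f)=\sup_{t\ge0}\{-f(t)-f((-t)^-)\}$, where $f(x^-)$ is the left limit of $f$ at $x$. This functional is Lipschitz for the supremum norm. Since $m_n(t)=1-H_n(t)-H_n((-t)^-)$ and $m(t)=1-H(t)-H(-t)\le0$, we have
\[
S_n\le\sqrt n\,\sup_{t\ge0}\{m_n(t)-m(t)\}=T(\alpha_n).
\]
By the continuous mapping theorem, $T(\alpha_n)$ converges in distribution to $T(B\circ H)=M$. The result follows because $P(M=c)=0$, by Proposition \ref{atom} below.
\end{proof}

The absence of atoms is also used, without proof, in the last step of the original argument. We include a direct proof; see Tsirel'son (1975) for general results of this kind.

\begin{Pro}\label{atom}
$P(M=c)=0$ for every $c\in\mathbb R$.
\end{Pro}

\begin{proof}
For $c<0$ this is clear, since $M\ge GP(+\infty)=0$.

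Let $c>0$. Put $e(u)=\min\{u,1-u\}$, $\xi=-2B(1/2)$ and $A=B+\xi e$. Since $\operatorname{Cov}(B(u),B(1/2))=e(u)/2$, the standard normal variable $\xi$ is independent of $A$. We can write $GP(t)=a(t)+\xi r(t)$, where $a(t)=-A(H(t))-A(H(-t))$ and $r(t)=e(H(t))+e(H(-t))\ge0$. Notice that $r(t)=0$ implies $a(t)=0$. Fix $A$ and let
\[
\psi(x)=\max_{t\in[0,+\infty]}\{a(t)+x\,r(t)\}.
\]
If $\psi(x)=c$, then the maximum is attained at a point where $r>0$, so $\psi(x')>c$ for all $x'>x$. Thus $\psi(x)=c$ has at most one solution, and $P(M=c\mid A)=P(\psi(\xi)=c\mid A)=0$.

Let $c=0$. The function $h$ is continuous and decreases from $1$ to $0$. Given $N\ge1$ and $\varepsilon\in(0,1)$, choose $t_j$ with $h(t_j)=\varepsilon^j$ for $j=1,\ldots,N$. By \eqref{cov} and $|m|\le h$, the variables $\varepsilon^{-j/2}GP(t_j)$ have covariances $\varepsilon^{|i-j|/2}+O(\varepsilon)$. As $\varepsilon\to0$ they converge in distribution to $N$ independent standard normal variables. Hence $P(M\le0)\le2^{-N}$ for every $N$.
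\end{proof}

\begin{Rem}
The original statement is written with a limit, whose existence is not discussed there. Only the upper limit matters for the test, but the limit does exist under $H_0$ for every $c\ne0$. To see this, we use the contact set of Linton et al.\ (2010), $K=\{t\in[0,+\infty]:m(t)=0\}$, which is compact and contains $+\infty$. We have $S_n=T_n(\alpha_n)$, where
\[
T_n(f)=\sup_{t\ge0}\{-f(t)-f((-t)^-)+\sqrt n\,m(t)\}.
\]
Outside any neighbourhood of $K$, $\sqrt n\,m$ tends to $-\infty$ uniformly. Therefore $T_n(f_n)\to\max_{t\in K}\{-f(t)-f(-t)\}$ whenever $f_n$ tends uniformly to a function $f$ that is continuous on $[-\infty,+\infty]$. This is the hypothesis of the extended continuous mapping theorem (van der Vaart, 1998, Theorem 18.11), which gives that $S_n$ converges in distribution to $\max_K GP$. The cases $c<0$ and $c>0$ of the previous proof apply unchanged to this maximum, so $P(S_n>c)\to P(\max_K GP>c)$.
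\end{Rem}

\section{Conclusions and future research}

The passage from the usual to the weak joint stochastic dominance rests on a single property, the symmetry of the copula. The differential condition \eqref{cond} is equivalent to it, and no weaker condition on the copula alone is sufficient. Once this is noticed, the theorem reduces to the inequality $F^{-1}\le G^{-1}$, applied twice. Two questions seem worth studying.

\textbf{1. Asymmetric copulas:} By Theorem \ref{char}, a positive result for an asymmetric copula must restrict the marginals. It would be useful to know how far apart $F^{-1}$ and $G^{-1}$ have to be in order to compensate for a given amount of asymmetry.

\textbf{2. Random vectors:} The proof of Theorem \ref{main} depends on the fact that a single uniform variable couples $F$ and $G$ monotonically. One may ask which invariance property should replace the symmetry of the copula when $X$ and $Y$ are random vectors.

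\end{document}
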